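# Approximations in Sobolev time-space with a single ReCU neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bochner–Sobolev norm of first order in time and in space contains the mixed derivative $\partial_t\nabla_x$, which ReLU networks cannot approximate. Abdeljawad and Grohs obtained approximation rates in such norms with networks made entirely of Rectified Cubic Units (ReCU). We determine how many ReCU neurons are needed when all other neurons are ReLU. In $W^{1,q}((0,1),W^{1,p}((0,1)^d))$ the answer is two if $p=q=\infty$ and $d\ge2$, and one in every other case. One such neuron, or two if $p=q=\infty$, also attains the optimal approximation exponent for networks of bounded depth. For norms of spatial order $n\ge2$, the required number has exact order $d^{\lceil n/2\rceil}$.

## 1 Introduction

Neural networks have become a common ansatz for solutions of partial differential equations, and the norm in which the error is measured limits the choice of activation function. The ReLU $\rho_1(y)=\max\{0,y\}$ is adequate for Lebesgue norms and first order Sobolev norms, see [5, 10, 12, 14]. Evolution problems lead to the spaces $W^{n,p}_{k,q}=W^{k,q}((0,1),W^{n,p}((0,1)^d))$. For $n=k=1$ their norm contains the mixed derivative, which vanishes almost everywhere for a ReLU network. Abdeljawad and Grohs [1] avoid this lack of regularity by using the ReCU $\rho_3=\rho_1^3$ in every neuron. For $n,k\in\{0,1\}$ and $m>n+k$, their Theorem 4.1 approximates the unit ball of $W^{m,p}_{m,p}$ to accuracy $\epsilon$ with bounded depth and $O(\epsilon^{-2(d+1)/(m-n-k)})$ neurons and weights.

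We ask how many of these neurons have to be cubic. Our Theorem 4.1 gives the exact number for every norm considered in [1]. For $n=k=1$, functions of the form
$$f_0+\rho_3(f_1),\qquad f_0,f_1\ \text{continuous and piecewise linear},$$
approximate every smooth function, with one exception. If $p=q=\infty$ and $d\ge2$, a single ReCU neuron fails wherever it is placed in the network, and two suffice.

Theorem 4.2 shows that this saving costs almost nothing in size. With one ReCU neuron (two if $p=q=\infty$) and bounded depth, the bound $\epsilon^{-2(d+1)/(m-2)}$ of [1] improves to $\epsilon^{-d/(m-1)}$, with a logarithmic factor for $d=1$. No number of ReCU neurons gives a better exponent at bounded depth. Theorem 4.3 shows that a count independent of $d$ is possible exactly when $n\le1$. For $d=1$ and $p=q=\infty$ we prove density with one neuron but the rate only with two, and we leave open whether one neuron attains that rate.

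The closest earlier works combine the ReLU with one of its powers. Hon and Yang [6] do so for isotropic Sobolev norms of higher order. Yang, Wu, Yang and Xiang [13] confine the smooth neurons to the last layers, where they evaluate local polynomials and glue $2^d$ subnetworks by a partition of unity. Hu and Xu [7] represent continuous piecewise polynomials with a single smooth layer, whose width depends on the function. To our knowledge, neither a count independent of the dimension nor an exact count was known for time-space norms.

In our construction the cubic neuron receives $t/h+\Delta(x)$, so its mixed derivative is a multiple of $\nabla\Delta$. It also produces a large unwanted term. That term depends on $t$ alone, and since the norm does not contain $\partial_t^2$, ReLU neurons can remove it. Obtaining a product from a small perturbation of a smooth activation is a familiar device, see [8]. We take the ReLU emulation of products and the VC-dimension method from [5, 14], and the use of sparse B-spline expansions from [10]. The splitting at half the degree in Theorem 4.3 comes from arithmetic circuit complexity [9, 11].

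### 1.1 Outline

Section 2 fixes the function spaces and states two auxiliary results, which are proved in Appendix A. Section 3 introduces networks with two activation functions. Section 4 contains two constructions and one obstruction, followed by the main theorems.

### 1.2 Notations

We put $I=(0,1)$, $\Omega=(0,1)^d$, $Q=I\times\Omega$ and $Q^*=(-1,2)\times\Omega$. The symbol $\nabla$ is the gradient in $x$. We write $y_+=\rho_1(y)$ and $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$. The isotropic norm $\|f\|_{W^{s,\infty}}$ is the largest sup norm of a partial derivative of order at most $s$. A function is *CPWL* if it is continuous and affine on each of finitely many polyhedra covering its domain. Constants $C,c>0$ may change from line to line.

## 2 Sobolev time-space and auxiliary estimates

**Definition 2.1 (Sobolev time-space).** Let $n,k\in\mathbb N_0$ and $1\le p,q\le\infty$. The space $W^{n,p}_{k,q}$ consists of the functions on $Q$ whose weak derivatives satisfy
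$$\|f\|_{W^{n,p}_{k,q}}:=\sum_{j\le k}\sum_{|\alpha|\le n}\|\partial_t^jD_x^\alpha f\|_{L^q_tL^p_x(Q)}<\infty .$$
We abbreviate $X=W^{1,p}_{1,q}$ and denote the unit ball of $W^{m,p}_{m,p}$ by $\mathcal U_{m,p}$.

This norm is equivalent to the one in [1]. Here $L^q_tL^p_x$ is the mixed Lebesgue space. In particular $L^\infty_tL^\infty_x=L^\infty(Q)$, and strong measurability of $t\mapsto f(t,\cdot)$ is not required when $p=\infty$.

The first lemma says that a gradient has little mass near a level set.

**Lemma 2.1.** *Let $1\le p<\infty$, $\|w\|_{W^{2,\infty}(\Omega)}\le1$, $c\in\mathbb R$ and $0<\eta\le1$. Then, for $l=1,\dots,d$,*
$$\|\mathbf 1_{\{|w-c|\le\eta\}}\,\partial_{x_l}w\|_{L^p(\Omega)}\le13\,\eta^{1/(p+2)}.$$

*Proof.* See Appendix A.1. ∎

Let $D\ge3$ be a power of $3$, and let $B$ be the centered cardinal B-spline of degree $D$. It is even, has integer knots, and is supported in $[-\omega,\omega]$, where $\omega=(D+1)/2$. We write $\mathbf B(y)=\prod_lB(y_l)$.

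**Lemma 2.2.** *Let $3\le m\le D$ and $\Lambda\in\mathbb N$. Put $\Lambda_d=\Lambda$ if $d=1$ and $\Lambda_d=1$ otherwise. There are integers $N_{ij}$ with $\sum N_{ij}\le C\Lambda_d2^{d\Lambda}$ such that every $u\in\mathcal U_{m,p}$ has an approximant*
$$S(t,x)=\sum_{i=0}^{5\Lambda}\sum_{j=0}^{\Lambda}\sum_{\xi\in\Xi_{ij}}c_{ij\xi}\,\mathbf B\big((2^it,2^jx)-\xi\big),\qquad \Xi_{ij}\subset\mathbb Z^{1+d},\quad \#\Xi_{ij}\le N_{ij},\tag{2.1}$$
*with $|c_{ij\xi}|\le2^{C\Lambda}$ and $\|u-S\|_X\le C\Lambda_d2^{-(m-1)\Lambda}$. The constant $C$ is independent of $u$ and $\Lambda$.*

*Proof.* See Appendix A.2. ∎

## 3 Neural networks with two activation functions

**Definition 3.1.** A *network* is a feedforward network with affine output layer in which each hidden neuron carries either $\rho_1$ or $\rho_3$. Its *size* is the number of neurons plus the number of nonzero weights and biases. Its *architecture* specifies the activations and which weights may be nonzero. A *ReLU network* uses only $\rho_1$, and a *ReCU network* uses only $\rho_3$. We denote by $\mathcal N_J$ the set of functions on $Q$ realized by networks, of any depth and size, with at most $J$ ReCU neurons.

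By [2], $\mathcal N_0$ is the set of CPWL functions.

**Definition 3.2.** The number $\nu=\nu(n,k,p,q,d)$ is the least $J$ such that every polynomial in $(t,x)$ lies in the closure of $\mathcal N_J\cap W^{n,p}_{k,q}$ in $W^{n,p}_{k,q}$.

That closure then contains $C^\infty(\overline Q)$, and it is the whole space if $p,q<\infty$.

**Remark 3.1.** Since $y=y_+-(-y)_+$, passing a scalar through one layer has bounded cost. We use this to compose networks and to place them in parallel. The identities
$$y^3=\rho_3(y)-\rho_3(-y),\qquad 6y^2+2=(y+1)^3-(y-1)^3,\qquad 6y=(y+1)^3+(y-1)^3-2y^3$$
show that a product needs at most eight ReCU neurons and that ReCU networks realize all polynomials. They also realize $B$, which is a linear combination of translates of $y_+^D=\rho_3\circ\dots\circ\rho_3(y)$.

The next lemma is a version of results in [5, 14] with adjustable depth.

**Lemma 3.1.** *Let $r\in\mathbb N$, $R\ge2$ and $0<\delta<1$.*

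*(i) On $[-R,R]$, the function $\langle\cdot\rangle$ is realized by a ReLU network with at most $Cr$ layers and size at most $CrR^{1/r}$.*

*(ii) Let $S$ be realized by a ReCU network with $d'$ inputs, $L$ layers, size $M$ and weights bounded by $R$. Then $\|S\|_{W^{3,\infty}((-R,R)^{d'})}\le(MR)^C$. Moreover, a ReLU network with at most $Cr$ layers and size at most $CrM(MR/\delta)^{C/r}$ approximates $S$ within $\delta$ in $W^{1,\infty}((-R,R)^{d'})$. Here $C=C(L,d')$.*

*Proof.* For an integer $b$ we have $\langle by\rangle=\langle b\langle y\rangle\rangle$. Take $b=\lceil R^{1/r}\rceil$. Then $\langle y\rangle$ is the $r$-fold iterate of $z\mapsto\langle bz\rangle$ at $z=b^{-r}y$. This map has $4b$ pieces on $[-1,1]$, which proves (i).

For (ii), let $b\ge2$ be any integer. Let $\pi(y)=\langle y\rangle(1-\langle y\rangle)$, and let $\pi_b$ be its piecewise linear interpolant at $b^{-1}\mathbb Z$. Then $\pi(y)-\pi_b(y)=b^{-2}\pi(by)$, so
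$$\pi(y)-\sum_{j=0}^{r-1}b^{-2j}\pi_b(\langle b^jy\rangle)=b^{-2r}\pi(b^ry).$$
On $[-1,1]$ we have $y^2=|y|-\pi(y)$. Hence the square is approximated within $b^{-r}$ in $W^{1,\infty}(-1,1)$ with $O(r)$ layers and size $O(rb)$. For compositions we use
$$\|\tilde\sigma\circ\tilde f-\sigma\circ f\|\le(1+\|\tilde f\|)\big(\|\tilde\sigma-\sigma\|+\|\sigma\|_{W^{2,\infty}}\|\tilde f-f\|\big).\tag{3.1}$$
Here unmarked norms are $W^{1,\infty}$ norms, and those of the outer functions are taken on an interval containing both ranges. Rescale the square and apply $4y^3=(y^2+y)^2-(y^2-y)^2$ to $y_+$. By (3.1), this approximates $\rho_3$ within $K^Cb^{-r}$ in $W^{1,\infty}(-K,K)$, for any $K\ge2$, at the same order of cost.

By induction over the layers, the output and all pre-activations of the given network have $W^{3,\infty}$ norm at most $(MR)^C$. Replace each neuron by the above approximation of $\rho_3$. By (3.1), errors grow by a factor of at most $(MR)^C$ per layer. Thus $b=\lceil(MR/\delta)^{C/r}\rceil$ suffices. ∎

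Our lower bounds on $\nu$ use the following local description.

**Lemma 3.2.** *For $F\in\mathcal N_J$ there is a nonzero polynomial $Z$ such that, near every point of $Q$ where $Z\ne0$,*
$$F=\ell+\sum_{j=1}^Jc_jy_j,\qquad y_j=v_j^3,\qquad v_j=\ell_j+\sum_{i<j}c_{ji}y_i .\tag{3.2}$$
*The functions $\ell,\ell_j$ are affine, the $c_j,c_{ji}$ are constants, and only finitely many such representations occur.*

*Proof.* Replace each ReLU by $0$ or $y$, and each ReCU by $0$ or $y^3$. For each of these finitely many choices, all pre-activations are polynomials. Let $Z$ be the product of those that are not identically zero. By induction over the layers, near a point where $Z\neq0$ each actual pre-activation either vanishes identically or has a fixed sign. Ordering the ReCU neurons by layer gives (3.2), with $v_j=0$ for inactive neurons. ∎

**Remark 3.2.** By the chain rule, the space-time Hessian of (3.2) is a linear combination of $J$ matrices of rank at most one. Density in the isotropic space $W^{2,p}(Q)$ therefore requires $J\ge d+1$. The results below depend on the time-space structure of the norm.

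## 4 Approximations with few ReCU neurons in mixed Sobolev space

The main ingredient is the following lemma. It turns a ReLU approximation in $W^{1,\infty}$ into an approximation in $X$.

**Lemma 4.1.** *Let $J=1$ if $\min\{p,q\}<\infty$, and $J=2$ otherwise. There are $C,\theta>0$, depending only on $d,p,q$, with the following property. Let $r,N\in\mathbb N$, $N\ge10$ and $h=1/N$. Suppose that $U$ is realized by a ReLU network with $L$ layers and size $M$, and that*
$$\|S\|_{W^{3,\infty}(Q^*)}\le1,\qquad\|U-S\|_{W^{1,\infty}(Q^*)}\le h^2 .$$
*Then there are CPWL functions $f_0,\dots,f_J$ such that*
$$F=f_0+\sum_{e=1}^J\rho_3(f_e)\in X,\qquad\|F-S\|_X\le Ch^\theta .\tag{4.1}$$
*The function $F$ is realized with $J$ ReCU neurons, at most $L+Cr$ layers and size at most $C(M+rN^{C/r})$. The architecture depends only on $N$, $r$ and the architecture of $U$.*

*Proof.* **Step 1 (A smoothed ramp).** Put $a=J/2-5h^2$ and $T(s)=(a-|s|)_+$. Define
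$$P(y)=\frac{y^2+hy^3}{4a+6ha^2}\quad\text{if }J=1,\qquad P(y)=\frac{y^3}{6a^2}\quad\text{if }J=2,\qquad\psi(s)=s_++P(T(s)).$$
In both cases $P(0)=P'(0)=0$ and $P'(a)=1/2$. Hence $\psi$ is continuously differentiable, $0\le\psi'\le1$, and $\psi(s)=s_+$ for $|s|\ge a$. Its second derivative $\varphi=P''(T)\mathbf 1_{(-a,a)}$ satisfies
$$\varphi=(1+O(h))\mathbf 1_{(-a,a)}\quad\text{if }J=1,\qquad\varphi(s)=(1-|s|)_++O(h^2)\quad\text{if }J=2.\tag{4.2}$$
Let $\Sigma=\sum_{i\in\mathbb Z}\varphi(\cdot-i)$. For $J=2$ we have $\Sigma=1+O(h)$ everywhere. For $J=1$ the same holds outside the intervals of length $10h^2$ centered at the points of $\frac12+\mathbb Z$, where $\Sigma$ vanishes.

**Step 2 (Interpolating the time slices of $U$).** Write $\tau=t/h$, $w=\partial_tS$ and $U_i=U(ih,\cdot)$. For $-1\le i\le N+1$ put
$$\Delta_i=U_{i+1}-U_i,\qquad s_i(t,x)=\tau-i+\Delta_i(x).$$
The bound on $U-S$ is a Lipschitz bound, so it holds on every time slice. Comparing $\Delta_i$ with $\int_{ih}^{(i+1)h}w\,dt$ gives
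$$\|\Delta_i\|_{W^{1,\infty}(\Omega)}\le2h,\qquad|\Delta_{i+1}-\Delta_i|\le5h^2,\tag{4.3}$$
$$\|\Delta_i-hw(t,\cdot)\|_{W^{1,\infty}(\Omega)}\le5h^2\qquad\text{if }|\tau-i|\le2.\tag{4.4}$$
By (4.3), $s_i-s_{i+J}\ge2a$. Thus at each point, each residue class modulo $J$ contains at most one index $i$ with $|s_i|<a$. Define on $Q$
$$G=U_{-1}+\sum_{i=-1}^{N+1}\big[\psi(s_i)-\psi(\tau-i)\big].$$
The bracket equals $\Delta_i$ if $\tau-i\ge5/4$ and vanishes if $\tau-i\le-5/4$. Therefore, for any integer $j$ with $|\tau-j|\le3/4$,
$$G=U_{j-1}+\sum_{|i-j|\le1}\big[\psi(s_i)-\psi(\tau-i)\big].\tag{4.5}$$
Both $G$ and $\partial_tG$ are Lipschitz, so $G\in X$.

**Step 3 (Estimating $G-S$).** By (4.3) and (4.5), $|G-S|+|\nabla(G-S)|\le Ch$ almost everywhere. Since $\psi'$ is Lipschitz, (4.4) yields
$$\partial_tG=\frac1h\sum_{|i-j|\le1}\big[\psi'(s_i)-\psi'(\tau-i)\big]=\frac1h\int_0^{hw}\Sigma(\tau+y)\,dy+O(h)=w+O(h).$$
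The last equality holds because the interval of integration has length at most $h$ and meets at most one exceptional interval of length $10h^2$. Differentiating the first expression in $x$ and using (4.4) again, we get
$$\nabla\partial_tG=\sum_{|i-j|\le1}\varphi(s_i)\frac{\nabla\Delta_i}{h}=\Big(\sum_{|i-j|\le1}\varphi(s_i)\Big)\nabla w+O(h).\tag{4.6}$$
For $J=2$ the sum in parentheses is $1+O(h)$ by (4.2) and (4.4). Hence $\|G-S\|_X\le Ch$, and we take $\theta=1$.

For $J=1$ let
$$E=\{(t,x)\in Q:\operatorname{dist}(\tau+hw,\tfrac12+\mathbb Z)\le10h^2\}.$$
Outside $E$, the integer $i$ nearest to $\tau+hw$ satisfies $|s_i|<a$ by (4.4), and no other index does. The sum in (4.6) is then $1+O(h)$. On $E$ it is bounded, so
$$|\nabla\partial_t(G-S)|\le Ch+C\,\mathbf 1_E|\nabla w| .$$
We estimate the last term in two ways. First, $\operatorname{dist}(\tau,\frac12+\mathbb Z)\le2h$ on $E$, and these times have measure at most $4h$. This gives the bound $Ch^{1/q}$ in $L^q_tL^\infty_x$. Second, for fixed $t$ only one half-integer can occur in the definition of $E$, so the slice of $E$ lies in a set $\{x:|w(t,x)-c|\le10h\}$. For $p<\infty$, Lemma 2.1 gives the bound $Ch^{1/(p+2)}$ in $L^\infty_tL^p_x$. Consequently
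$$\|G-S\|_X\le Ch^\theta,\qquad\theta=\max\{1/q,\,1/(p+2)\}>0 .$$

**Step 4 (Reduction to $J$ cubic neurons).** For $e=1,\dots,J$ define the CPWL functions
$$g_0=U_{-1}+\sum_i\big[(s_i)_+-(\tau-i)_+\big],\qquad g_e=\sum_{i\equiv e\bmod J}T(s_i),\qquad g_e^0=\sum_{i\equiv e\bmod J}T(\tau-i).$$
Each of the last two sums has at most one nonzero term at any point, and $P(0)=0$. Thus
$$G=g_0+\sum_{e=1}^JP(g_e)-\sum_{e=1}^JP(g_e^0).$$
The coefficients of $P$ are bounded. Lemma 3.1(ii) therefore gives a ReLU network with $Cr$ layers and size $CrN^{C/r}$ whose realization $\tilde P$ satisfies $\|P-\tilde P\|_{W^{1,\infty}(0,1)}\le h^2$. Set
$$F=g_0+\sum_{e=1}^JP(g_e)-\sum_{e=1}^J\tilde P(g_e^0).$$
The difference $F-G$ depends only on $t$ and has $W^{1,\infty}(I)$ norm at most $2h$. This proves the estimate in (4.1). On $[0,\infty)$, the polynomial $P$ is an affine function plus a positive multiple of $\rho_3(y+\frac1{3h})$ if $J=1$, and a positive multiple of $\rho_3(y)$ if $J=2$. So $F$ has the form required in (4.1).

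**Step 5 (Size of the network).** Let $g$ be one of $g_0,g_e,g_e^0$. As in (4.5), on $|\tau-j|\le3/4$ it is a CPWL expression of bounded size in $\tau-j$ and $U_{j-1},\dots,U_{j+2}$. The expression depends on $j$ only through its parity.

For $\kappa\in\{0,1\}$, let $\iota_\kappa$ be the continuous function that equals $j$ on $[j-\frac34,j+\frac34]$ for $j\in\kappa+2\mathbb Z$ and is affine in between. The function $\iota_\kappa(\tau)-\tau$ is $2$-periodic with knots in $\frac14\mathbb Z$. It is therefore a linear combination of the eight periodic hats
$$\big(\tfrac18-\langle(\tau-c)/2\rangle\big)_+,\qquad c=0,\tfrac14,\dots,\tfrac74 .$$
By Lemma 3.1(i), it costs $Cr$ layers and size $CrN^{1/r}$.

Substitute $\iota_\kappa(\tau)$ for $j$ in the expression for parity $\kappa$. This uses four copies of the network for $U$. The resulting function $g^{(\kappa)}$ equals $g$ where $\operatorname{dist}(\tau,\kappa+2\mathbb Z)\le3/4$. For $R\ge4\max_\kappa\sup_Q|g^{(\kappa)}-g|$ we have on $Q$
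$$g=\max_{\kappa\in\{0,1\}}\Big\{g^{(\kappa)}-R\big(\operatorname{dist}(\tau,\kappa+2\mathbb Z)-\tfrac12\big)_+\Big\}.$$
Indeed, neither entry exceeds $g$, and an entry with distance at most $1/2$ equals $g$. One more use of Lemma 3.1(i) gives the asserted depth, size and architecture. ∎

For $J=1$ this construction switches the cubic neuron off on thin layers, which the uniform norm detects. In one space dimension there is a different construction.

**Lemma 4.2.** *Let $d=1$. Every polynomial $u$ is a limit in $W^{1,\infty}_{1,\infty}$ of functions $f_0+\rho_3(f_1)$ with $f_0,f_1$ CPWL.*

*Proof.* Call a segment in the plane *oblique* if it is parallel to neither axis. Call a CPWL function of two variables *admissible* if it is constant along every oblique edge across which its gradient jumps.

**Step 1 (Reduction to a first order equation).** Suppose that $g$ is admissible on $\overline Q$ and $\|g_tg_x-u_{tx}\|_{L^\infty}<\epsilon$. We show that $u$ can then be approximated within $5\epsilon$.

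For $R>\max|g|$ put $H=\rho_3(g+R)/(6R)$. In the sense of distributions,
$$\partial_t\partial_xH=\Big(1+\frac gR\Big)g_tg_x+\sum_e\mathbf n_t\mathbf n_x\,\frac{(g+R)^2}{2R}\,[\partial_{\mathbf n}g]\;\mathcal H^1|_e .$$
The sum runs over the interior edges of a triangulation for $g$. Here $\mathbf n=(\mathbf n_t,\mathbf n_x)$ is a unit normal, the bracket is the jump across $e$, and $\mathcal H^1$ is length measure. Only oblique edges contribute, and by admissibility each has a constant density $c_e$.

For an oblique segment $e$, the function $\ell_e(t,x)=\mathcal H^1\big(e\cap([0,t]\times[0,x])\big)$ is CPWL and satisfies $\partial_t\partial_x\ell_e=\mathcal H^1|_e$. Put $H_1=H-\sum c_e\ell_e$. Then $E=\partial_t\partial_x(u-H_1)$ is a bounded function, and $\|E\|_{L^\infty}<\epsilon$ for large $R$. We have
$$u-H_1=A_1(t)+A_2(x)+\int_0^t\!\!\int_0^xE .$$
Restriction to the axes shows that $A_1$ and $A_2$ are continuous piecewise polynomials, hence $W^{1,\infty}$ limits of CPWL functions. The integral has norm at most $4\epsilon$. This proves the claim.

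**Step 2 (Two elementary moves).** Let $v,v^*$ be CPWL on $[0,1]$. A *move* from $v$ to $v^*$ is an admissible function $\gamma$ on $\mathbb R\times[0,1]$ that equals $\tau+v(x)$ for large negative $\tau$ and $\tau+v^*(x)$ for large positive $\tau$.

*Move A* multiplies all slopes to the right of a point $x_0$ by $\beta>0$. Let $c=v(x_0)$. Put $\gamma=\tau+v$ for $x\le x_0$ and $\gamma=\Gamma(\tau+c,v-c)$ for $x\ge x_0$, where
$$\Gamma(s,y)=\begin{cases}s+y,&s\le\min\{0,-y\},\\ \beta(s+y),&-y\le s\le0,\\ s/\beta+y,&0\le s\le-\beta y,\\ s+\beta y,&s\ge\max\{0,-\beta y\}.\end{cases}$$
The function $\Gamma$ is continuous and $\Gamma(s,0)=s$, so $\gamma$ is continuous. Its gradient jumps only on lines parallel to the axes and on $\{\gamma=0\}$. Thus $\gamma$ is a move, with $v^*=c+\beta(v-c)$ for $x\ge x_0$. Almost everywhere, $\gamma_\tau\gamma_x=\beta^jv'$ for some $j\in\{-1,0,1,2\}$.

*Move B* applies when $v^*\le v$ and is given by
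$$\gamma=\min\{\tau+v,0\}+\max\{\tau+v^*,0\}.$$
Its oblique edges lie in $\{\gamma=0\}$. The product $\gamma_\tau\gamma_x$ equals $v'$, $(v^*)'$ or $0$, and the third case arises only where $v^*<v$.

**Step 3 (Tracking $u_{tx}$).** Fix $\epsilon>0$. Divide $Q$ into $K^2$ equal squares $Q_{ij}$, where $i$ is the time index. For large $K$ there are nonzero numbers $\sigma_{ij}$ with $|\sigma_{ij}-u_{tx}|\le\epsilon$ on $Q_{ij}$. The numbers belonging to touching squares differ by at most $2\epsilon$.

Consider functions $v$ with knots in $K^{-1}\mathbb Z$. We transform the slope vector $(\sigma_{ij})_j$ into $(\sigma_{i+1,j})_j$ by finitely many moves, one coordinate at a time.

To change a slope $\sigma$ into a slope $\sigma^*$ of the same sign, put $\beta=(\sigma^*/\sigma)^{1/\mu}$ with $\mu\in\mathbb N$. Apply Move A with factor $\beta$ at the left end of its interval, then with factor $1/\beta$ at the right end. After $\mu$ such pairs, this slope has become $\sigma^*$ and all others are unchanged. For large $\mu$, the products $\gamma_\tau\gamma_x$ on each interval stay within $\epsilon$ of the range between its old and new slope.

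If $\sigma_{ij}$ and $\sigma_{i+1,j}$ have opposite signs, both have modulus at most $2\epsilon$, and the adjacent slopes have modulus at most $4\epsilon$. First reduce the modulus of the $j$-th slope to a number $\eta>0$ with $2\eta$ smaller than the moduli of the adjacent slopes. Then use Move B to subtract a nodal hat function of height $2\eta/K$. Center the hat at the right end of the interval if the slope is positive, and at the left end otherwise. This reverses the sign of the $j$-th slope and changes at most one adjacent slope, whose sign is preserved. Same-sign changes now bring both slopes to their required values.

In all these moves, $|\gamma_\tau\gamma_x-\sigma_{ij}|\le C\epsilon$ over the $j$-th interval, for every $j$ and with an absolute constant $C$.

List all the moves as $\gamma_1,\gamma_2,\dots$, with $\gamma_l$ leading from $v_{l-1}$ to $v_l$. Choose times $t_1<t_2<\cdots$ so that the moves of stage $i$ lie in the interior of the $i$-th time interval. For small $\kappa>0$ set
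$$g(t,x)=\frac{t_l}\kappa+\kappa\,\gamma_l\Big(\frac{t-t_l}{\kappa^2},x\Big)\quad\text{near }t_l,\qquad g(t,x)=\frac t\kappa+\kappa v_l(x)\quad\text{between }t_l\text{ and }t_{l+1}.$$
The second formula is also used before the first move and after the last. Each move lasts a time $O(\kappa^2)$, so the definitions match and $g$ is admissible. The product $g_tg_x$ equals $(\gamma_l)_\tau(\gamma_l)_x$ or $v_l'$. Hence $\|g_tg_x-u_{tx}\|_{L^\infty}\le C\epsilon$, and Step 1 applies. ∎

In higher dimensions the mixed derivative is a vector. The next lemma shows that one neuron cannot turn this vector while keeping it away from zero.

**Lemma 4.3.** *Let $d\ge2$ and $u(t,x)=tx_1+(t^2-t)x_2$. Every $F\in\mathcal N_1\cap W^{1,\infty}_{1,\infty}$ satisfies*
$$\max_{l=1,2}\|\partial_t\partial_{x_l}(u-F)\|_{L^\infty(Q)}\ge1 .$$

Equality holds for $F=0$, so in this seminorm one ReCU neuron does no better than the zero function.

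*Proof.* Suppose the maximum is $1-\eta$ with $\eta>0$. By Lemma 3.2, off $\{Z=0\}$ the function $F$ is locally one of finitely many polynomials $\ell+\lambda^3$ with $\ell,\lambda$ affine. The spatial gradient of such a piece is $a+3\lambda^2b$, with constant vectors $a=\nabla\ell$ and $b=\nabla\lambda$.

Consider two pieces for which $b$ and $\tilde b$ are linearly independent. The equation
$$a+3\lambda(t,x)^2b=\tilde a+3\tilde\lambda(t,x)^2\tilde b\tag{4.7}$$
determines both $\lambda^2$ and $\tilde\lambda^2$. Its solutions therefore lie in at most four affine subspaces of codimension two in $\mathbb R^{1+d}$. Their projections to the $x$-space have dimension at most $d-1$ and are null sets. Consequently, almost every $x\in\Omega$ has the following properties:

1. The polynomial $Z(\cdot,x)$ has finitely many zeros.
2. Equation (4.7) has no solution $t$ for any pair of pieces with independent $b,\tilde b$.
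3. The map $t\mapsto\nabla F(t,x)$ agrees almost everywhere with a Lipschitz curve $\zeta$ satisfying $|\zeta_1'-1|\le1-\eta$ and $|\zeta_2'-(2t-1)|\le1-\eta$ almost everywhere.

The third property follows from $\partial_t\nabla F\in L^\infty(Q)$ and Fubini's theorem.

Fix such an $x$. The zeros of $Z(\cdot,x)$ divide $I$ into finitely many intervals, and on each of them $\zeta=a+3\lambda^2b$ for a single piece. There $\zeta'$ is a multiple of $b$, and $b\neq0$ because $\zeta_1'\ge\eta$. Continuity of $\zeta$ gives (4.7) at the common endpoint of consecutive intervals. By the second property, their vectors $b$ are parallel. Hence $\zeta_2'/\zeta_1'$ is almost everywhere constant on $I$.

However, $\zeta_1'>0$, while $\zeta_2'<0$ for $t<\eta/2$ and $\zeta_2'>0$ for $t>1-\eta/2$. This is a contradiction. ∎

We can now determine the number of ReCU neurons for all norms considered in [1].

**Theorem 4.1.** *Let $d\in\mathbb N$, $n,k\in\{0,1\}$ and $1\le p,q\le\infty$. Then*
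$$\nu(n,k,p,q,d)=\begin{cases}0,&n+k\le1,\\ 2,&n=k=1,\ p=q=\infty\text{ and }d\ge2,\\ 1,&\text{otherwise.}\end{cases}$$
*The approximants can be taken of the form $f_0+\sum_{e=1}^\nu\rho_3(f_e)$ with CPWL functions $f_0,\dots,f_\nu$.*

*Proof.* Every polynomial is a limit of CPWL functions in $W^{1,\infty}(Q^*)$. This settles $n+k\le1$.

Let $n=k=1$. A function $F\in\mathcal N_0\cap X$ has $\partial_t\nabla F=0$ almost everywhere, so $\|tx_1-F\|_X\ge1$ and $\nu\ge1$. Lemma 4.3 gives $\nu\ge2$ when $p=q=\infty$ and $d\ge2$. The matching upper bound comes from Lemma 4.2 when $p=q=\infty$ and $d=1$. In all other cases it comes from Lemma 4.1, applied to a multiple of the polynomial with $N\to\infty$. ∎

The next theorem bounds the size of the networks.

**Theorem 4.2.** *Let $J=1$ if $\min\{p,q\}<\infty$ and $J=2$ otherwise. Let $\epsilon\in(0,1/2)$, and let $m\ge3$ be an integer.*

*(i) Let $S$ be realized by a ReCU network with $L$ layers, size $M$ and weights bounded by $R\ge2$. For every $r\in\mathbb N$, a network with $J$ ReCU neurons, at most $Cr$ layers and size at most $CrM(MR/\epsilon)^{C/r}$ approximates $S$ within $\epsilon$ in $X$. Here $C=C(L,d,p,q)$. In particular, size $CM\log(MR/\epsilon)$ suffices.*

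*(ii) There is an architecture with $J$ ReCU neurons, at most $C$ layers and size at most*
$$C\epsilon^{-\frac d{m-1}}\quad\text{if }d\ge2,\qquad C\epsilon^{-\frac1{m-1}}\big(\log\tfrac1\epsilon\big)^{\frac m{m-1}}\quad\text{if }d=1,$$
*whose realizations approximate every $u\in\mathcal U_{m,p}$ within $\epsilon$ in $X$. Here $C=C(m,d,p,q)$.*

*(iii) Suppose an architecture with at most $L$ layers, size $M$ and any number of ReCU neurons has this approximation property. Then $M\log M\ge c\,\epsilon^{-d/(m-1)}$, where $c=c(L,m,d)>0$.*

*Proof.* **Step 1 (Proof of (i)).** By Lemma 3.1(ii), $\|S\|_{W^{3,\infty}(Q^*)}\le K:=(MR)^C$. Choose $N\ge10$ of order $(K/\epsilon)^{1/\theta}$ so that the error in (4.1) is at most $\epsilon/K$. Lemma 3.1(ii) with $\delta=N^{-2}$ gives a ReLU approximation $U$ of $S$. Apply Lemma 4.1 to $S/K$ and $U/K$, and multiply the result by $K$. For the last assertion take $r=\lceil\log(MR/\epsilon)\rceil$.

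**Step 2 (Proof of (ii)).** Take the least $\Lambda$ for which the error bound in Lemma 2.2 is at most $\epsilon/2$, and let $S$ be as in (2.1). Then $\|S\|_{W^{3,\infty}(Q^*)}\le K:=2^{C\Lambda}$. Choose $N\le2^{C\Lambda}$ as in Step 1.

Group the terms of (2.1) by $(i,j)$ and by the residue class $e$ of $\xi$ modulo $2\omega+1$. There are $O(\Lambda^2)$ groups. For one group write $y=(2^it,2^jx)$ and
$$\chi(y)=\Big(1-\sum_{l=0}^d(|y_l|-\omega)_+\Big)_+,\qquad A=\sum_{\xi\equiv e}c_{ij\xi}\,\chi(y-\xi),\qquad z_l=\operatorname{dist}\big(y_l,e_l+(2\omega+1)\mathbb Z\big).$$
On the support of $\mathbf B(y-\xi)$, the function $\chi(y-\xi)$ equals one and the other cut-offs of the class vanish. The sum of the group is therefore $A\,\mathbf B(z)$.

The function $A$ is realized by a ReLU network of bounded depth and size $O(1+N_{ij})$, and $u$ enters only through its weights. The coordinates $z_l$ are realized by Lemma 3.1(i). All these functions have $W^{1,\infty}(Q^*)$ norm at most $2^{C\Lambda}$. By Remark 3.1, the outer map $(A,z)\mapsto A\,\mathbf B(z)$ is realized by a fixed ReCU network. Emulate it by Lemma 3.1(ii), with $R$ and $1/\delta$ sufficiently large powers of $2^\Lambda$.

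Summing over the groups gives a ReLU network whose realization $U$ satisfies $\|U-S\|_{W^{1,\infty}(Q^*)}\le N^{-2}$. Lemma 4.1 then yields total error at most $\epsilon$, with $Cr$ layers and size at most
$$C\big(\Lambda_d2^{d\Lambda}+\Lambda^2r\,2^{C\Lambda/r}\big).$$
Here $C$ does not depend on $r$. Fix $r\ge2C$, so that the first term dominates. The choice of $\Lambda$ gives the stated bounds.

**Step 3 (Proof of (iii)).** Fix $\phi\in C_c^\infty((0,\frac12)^d)$ with $\phi=1$ on a cube $Y$. For a suitable $c_0>0$, all $K\in\mathbb N$ and all signs $\sigma_\mu$, the function
$$u_\sigma(t,x)=c_0K^{-m}\sum_{\mu\in\{0,\dots,K-1\}^d}\sigma_\mu\phi(Kx-\mu)$$
belongs to $\mathcal U_{m,p}$. Put $\mathcal Df(t,x)=f(t,x)-f(t,x+e_1/(2K))$, where $e_1$ is the first unit vector. At the points $x=(\mu+y)/K$ with $y\in Y$ we have $\mathcal Du_\sigma=c_0K^{-m}\sigma_\mu$. The corresponding pairs $(t,x)$ form a set of measure $|Y|$.

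If $\|F-u_\sigma\|_X\le\epsilon$, then $\mathcal D(F-u_\sigma)$ has $L^1$ norm at most $\epsilon/(2K)$ on this set. We may assume that $\epsilon$ is small, and we take $K=\lfloor(c_0|Y|/(2\epsilon))^{1/(m-1)}\rfloor$. By Markov's inequality and averaging, there is a pair $(t,y)$ for which $\mu\mapsto\mathcal DF(t,(\mu+y)/K)$ has sign $\sigma_\mu$ for at least three quarters of the indices.

These functions of $\mu$ belong to one architecture with at most $L$ layers and $O(M)$ parameters, since $t$ and $y$ can be absorbed into the biases. By Hoeffding's inequality, a Hamming ball of radius $K^d/4$ contains at most a fraction $\exp(-K^d/8)$ of all sign vectors. The architecture thus produces at least $\exp(K^d/8)$ sign patterns on $K^d$ points. By Sauer's lemma, its VC-dimension is at least $cK^d$.

On the other hand, a network with $W$ parameters, $L$ layers and piecewise polynomial activations, of bounded degree and with boundedly many pieces, has VC-dimension $O(WL\log W+WL^2)$, see [3]. Hence $M\log M\ge cK^d$. ∎

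Finally, we show that the count remains independent of $d$ for any number of time derivatives, and that this fails with a second space derivative.

**Theorem 4.3.** *Let $n,k\in\mathbb N_0$. There are $c,C>0$, depending only on $n$ and $k$, such that for all $d,p,q$,*
$$\nu\le C\quad\text{if }n\le1,\qquad c\,d^{\lceil n/2\rceil}\le\nu\le C\,d^{\lceil n/2\rceil}\quad\text{if }n\ge2 .$$

*Proof.* **Step 1 (The case $n\le1$).** Take $D>k$. A polynomial is a sum of products of a function of $t$ and a function of $x$. Approximate the former by cardinal splines in $W^{k,\infty}$ and the latter by CPWL functions in $W^{1,\infty}$. This gives approximants $\sum_iB(Nt-i)U_i(x)$ with finitely many CPWL functions $U_i$. For large $R$, the terms with $i\equiv e$ modulo $2\omega+1$ add up on $Q$ to
$$B\big(\operatorname{dist}(Nt,e+(2\omega+1)\mathbb Z)\big)\cdot\max_{i\equiv e}\big\{U_i(x)-R(|Nt-i|-\omega)_+\big\}.$$
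By Remark 3.1, the number of ReCU neurons needed depends only on $k$.

**Step 2 (The upper bound for $n\ge2$).** We may assume $k\ge1$. Put $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Every polynomial in $x$ is a sum of univariate polynomials of linear forms. On a bounded interval, every univariate polynomial is a $W^{n,\infty}$ limit of linear combinations of translates of $y_+^n$, and likewise with $k$ in place of $n$. It therefore suffices to realize finite sums
$$F=\sum_jc_j(t-t_j)_+^k\,(\lambda_j(x))_+^n,\qquad\lambda_j\text{ affine}.$$
Write $(\lambda_j)_+^n=\lambda_j^a(\lambda_j)_+^b$ and $\lambda_j^a=\sum_{|\alpha|\le a}e_{j\alpha}x^\alpha$. For large $R$ we have on $Q$
$$F=\sum_{|\alpha|\le a}x^\alpha\sum_jc_je_{j\alpha}\min\big\{|(t-t_j)^k\lambda_j^b|,\ R(t-t_j)_+,\ R(\lambda_j)_+\big\}.$$
Once the monomials $t^ix^\alpha$ with $i\le k$ and $|\alpha|\le b$ are available, the inner sums need only ReLU neurons. Altogether we use at most $(k+2)\binom{d+b}b\le Cd^b$ products, each costing at most eight ReCU neurons.

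**Step 3 (The lower bound for $n\ge2$).** Let $F\in\mathcal N_J$ and fix a point $(t,x_0)$ near which (3.2) holds. Regard all quantities in (3.2) as polynomials in $x-x_0$. Denote the parts of a polynomial $f$ of degree at most $a$ and greater than $a$ by $f^{\le}$ and $f^{>}$. Let $\equiv$ mean equality up to terms of degree greater than $n$.

Since $a\ge1$, we have $v_j^{>}=\sum_{i<j}c_{ji}y_i^{>}$. Since $2a+2>n$, it follows that
$$y_j^{>}\equiv\big((v_j^{\le})^3\big)^{>}+3(v_j^{\le})^2\sum_{i<j}c_{ji}y_i^{>}.$$
By induction,
$$F^{>}\equiv\sum_{j=1}^Jw_j\,\big((v_j^{\le})^3\big)^{>}$$
for some polynomials $w_j$, and we may replace each $w_j$ by $w_j^{\le}$. The Taylor term of degree $n$ of $F(t,\cdot)$ at $x_0$ therefore lies in the image of one fixed polynomial map of the $2J\binom{d+a}a$ coefficients of $(v_j^{\le},w_j^{\le})_{j\le J}$.

Suppose that $2J\binom{d+a}a<\binom{d+n-1}n$. Then the components of this map are algebraically dependent, so some form $u(x)$ of degree $n$ has positive distance from its image. The Taylor term of degree $n$ of $u$ is the same at every point. Hence $\sum_{|\alpha|=n}|D_x^\alpha(u-F)|$ is bounded below almost everywhere by a positive constant independent of $F$. We conclude that
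$$\nu\ge\frac12\binom{d+n-1}n\Big/\binom{d+a}a\ge c\,d^{\lceil n/2\rceil}.\qquad∎$$

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

By Fubini's theorem it suffices to treat $d=1$. Put $\lambda=\eta^{1/(p+2)}$ and divide $(0,1)$ into at most $3/\lambda$ intervals of length at most $\lambda/2$.

If one of them contains a point with $|w'|\ge\lambda$, then $w$ is monotone on it with $|w'|\ge\lambda/2$. Its intersection with $\{|w-c|\le\eta\}$ then has measure at most $4\eta/\lambda$. Hence the set $\{|w-c|\le\eta,\ |w'|\ge\lambda\}$ has measure at most $12\eta/\lambda^2=12\lambda^p$. Since $|w'|\le1$, the norm in question is at most $\lambda+12^{1/p}\lambda\le13\lambda$. ∎

### A.2 Proof of Lemma 2.2

We may assume $q\ge p$. By higher order reflection in each coordinate and a cut-off, extend $u$ to $\mathbb R^{1+d}$ with support in a fixed cube and with the derivatives defining $W^{m,p}_{m,p}$ bounded by $C$ in $L^p$.

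We use the following standard facts on splines in $d'$ variables, see for example [4]. The spaces $V_j$ generated by $\mathbf B(2^j\cdot-\mu)$, $\mu\in\mathbb Z^{d'}$, are nested. For $v=\sum c_\mu\mathbf B(2^j\cdot-\mu)$ one has
$$\|v\|_{L^p}\asymp2^{-jd'/p}\|c\|_{\ell^p},\qquad\|v\|_{W^{1,p}}\le C2^j\|v\|_{L^p}.$$
There are local linear quasi-interpolants $\Pi_j$ onto $V_j$, uniformly bounded in $L^p$, with $\|f-\Pi_jf\|_{L^p}\le C2^{-jm}\|f\|_{W^{m,p}}$.

Put $\Pi_{-1}=0$ and $u_{ij}=(\Pi_i-\Pi_{i-1})_t(\Pi_j-\Pi_{j-1})_xu$. Applying the last estimate in each block of variables gives $\|u_{ij}\|_{L^p}\le C2^{-m(i+j)}$, and $u=\sum u_{ij}$ in $L^p$. Write
$$u_{ij}=\sum_aB(2^it-a)\,w_a(x).$$
At most $C2^i$ of the functions $w_a$ are nonzero, and each consists of at most $C2^{jd}$ B-splines. Moreover,
$$\big\|(\|w_a\|_{L^p})_a\big\|_{\ell^p}\le C2^{i/p-m(i+j)}.$$

Keep the $K$ functions $w_a$ of largest norm. The $\ell^q$ norm of the remaining sequence is at most $(K+1)^{1/q-1/p}$ times the $\ell^p$ norm above. The time factors have bounded overlap. With $s=m-1\ge2$, the discarded part therefore has $X$ norm at most
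$$C2^{-s(i+j)}\Big(\frac{2^i}{K+1}\Big)^{1/p-1/q}\le C2^{-s(i+j)}\frac{2^i}{K+1}.\tag{A.1}$$
In the last inequality we used that nothing is discarded unless $K<C2^i$.

For $j>\Lambda$ keep nothing. By (A.1), these levels contribute an error of at most $C2^{-s\Lambda}$.

For $j\le\Lambda$, put $i_j=\frac32(\Lambda-j)$ if $d\ge2$ and $i_j=\Lambda-j$ if $d=1$. Keep everything when $i\le i_j$, and take $K=\lfloor2^{(3i_j-i)/2}\rfloor$ when $i>i_j$. In particular, nothing is kept for $i>5\Lambda$. For fixed $j$, the number of retained B-splines is at most $C2^{jd+i_j}$, and the error is at most
$$C\sum_{i>i_j}2^{-s(i+j)}2^{3(i-i_j)/2}\le C2^{-s(j+i_j)}.$$
Summing over $j\le\Lambda$ gives at most $C\Lambda_d2^{d\Lambda}$ terms and an error of at most $C\Lambda_d2^{-s\Lambda}$. The bounds $N_{ij}$ on the number of terms do not depend on $u$. Finally, stability of the B-splines gives $|c_{ij\xi}|\le C2^{(i+jd)/p}\le2^{C\Lambda}$. ∎
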